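# Beyond the $1/\sqrt K$ Rate in Dynamic Distributed Model Training: Optimal Convergence for Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel successive learning (PSL), due to Hosseinalipour et al., trains a non-convex model over devices with drifting datasets. Its convergence theorem assumes that gradients are Lipschitz in the data and gives the rate $O(K^{-1/2})$ after $K$ rounds. We improve this theorem by coordinating data sampling across rounds, with the same number of gradient evaluations and a buffer of sampled points. (i) *Assumptions:* we need neither bounded dissimilarity nor smooth local losses. (ii) *Rate:* for bounded data of dimension $q$, we obtain $O(K^{-\frac12-\frac1{2q+2}})$ under the same drift model. (iii) *Optimality:* for every collection of static datasets, no randomized algorithm beats our general bound by more than an absolute constant. We also show that the original algorithm cannot beat $K^{-1/2}$ with any step sizes. For static data and smooth sample losses, we improve the variance-reduced rate $K^{-2/3}$ to the optimal $K^{-\frac{2q+4}{3q+4}}$.

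## I. Introduction

In federated learning (FedL), wireless devices train a shared model on data that they collect themselves. A device can process only part of its data in one round, and the data change while the device is idle. Sampling and drift thus jointly limit the accuracy of the model.

Hosseinalipour et al. [1] analyze both effects in PSL, where devices run unequal numbers of stratified stochastic gradient descent (SGD) iterations. Their main result [1, Theorem 1] bounds the average squared gradient norm of the time-varying global loss, and yields $O(K^{-1/2})$ under bounded total drift. We determine how much more their assumptions allow.

### A. Related Work

The rate $K^{-1/2}$ is shared by centralized SGD [2] and by FedL with unequal local iterations [3]. Evaluating all gradients at a common model is known to remove the effect of heterogeneity [4]. The rate is optimal for a generic bounded-variance oracle, both for a fixed loss [5] and under a budget on loss variation [6]. Variance reduction [7], [8] reaches $K^{-2/3}$ for a fixed loss with smooth samples, neither of which is assumed in [1]. These works do not use distances between data points.

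Data geometry is exploited by stratified [9] and determinantal [10] mini-batches, the latter with variance $s^{-1-1/q}$ for $s$ points. Jadbabaie et al. [11] interpolate gradients in the data for strongly convex losses. The variance $s^{-1-2/q}$ is classical in randomized quadrature [12], and our explicit rule is an importance-sampled form of the control variate in [13]. Closest in spirit to our optimality result, Scaman et al. [14] relate the minimax excess risk of strongly convex learning to gradient estimation, for samples fixed before training. We know of no earlier non-convex lower bound that is tight for each dataset.

Our hard instances use the chain idea of [15] and a gate like that of [5]. Spreading a hidden direction over many components appears in [16], in the recent tight bounds for individually smooth finite sums [17], and, with Haar frames, in [18]. Disclosing rotations at fixed times appears in [19]. In our setting the components must also respect a prescribed, arbitrary metric.

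### B. Shortcomings of the Existing Bound and Solution Overview

PSL stratifies each mini-batch separately. Geometry then reduces the variance of one iteration, but averaging over $m$ rounds still gains only a factor $1/m$. One sample designed for all $m$ rounds does better.

Two difficulties arise. First, the loss drifts while the sample is processed, and [1] controls only increases of its *values*. We show that the slack in this one-sided condition pays for the change in *gradients*. Second, an adaptive algorithm might outperform every fixed sampling design. We exclude this by a duality argument that turns the best design into a hard loss.

### C. Summary of Contributions

- We prove a convergence bound under drift (Theorem 1). It recovers the bound of [1] without its two local-update terms (Corollary 1) and improves its exponent (Corollary 2).
- We characterize the minimax error for every collection of static datasets, up to absolute constants (Theorem 2).
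- We show that the new exponent is optimal and that changing the algorithm is necessary (Proposition 1). We also obtain the optimal exponent for smooth sample losses (Proposition 2).

## II. System Model

**The method in brief.** *Windowed PSL* (W-PSL) groups rounds into windows. Each device draws one weighted sample at the start of a window and processes it over the whole window. The server then takes one gradient step.

### A. Dynamic Model Tracking Problem

In round $k\in\{0,\dots,K-1\}$, device $n\in\{1,\dots,N\}$ holds a finite dataset $\mathcal D_n^{(k)}$, taken after any device-to-device data dispersion. The sequence of datasets is arbitrary, but does not depend on the randomness of training. Let $p_n^{(k)}$ be the fraction of all data held by device $n$. For a sample loss $f(\mathbf w,d)$, differentiable in $\mathbf w\in\mathbb R^M$, define
$$F_n^{(k)}(\mathbf w)=\frac1{|\mathcal D_n^{(k)}|}\sum_{d\in\mathcal D_n^{(k)}}f(\mathbf w,d),\qquad F^{(k)}=\sum_np_n^{(k)}F_n^{(k)}.$$
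Device $n$ can evaluate $b_n\ge1$ sample gradients per round. In PSL, $b_n=e_nB_n$ for $e_n$ local iterations of mini-batch size $B_n$. With $\mathbf w^{(k)}$ the global model at the start of round $k$, the criterion of [1] is
$$\mathcal E=\frac1K\sum_{k=0}^{K-1}\mathbb E\big\|\nabla F^{(k)}(\mathbf w^{(k)})\big\|^2 .$$

### B. Local Data Sampling

We write $\|d-d'\|$ for the distance between data points, and $\bar\xi$ for the average of a map $\xi$ over a dataset. Lipschitz maps take values in Euclidean spaces of arbitrary dimension.

**Definition 1** (Sampling Rule). An *$s$-point rule* on $\mathcal D$ is a random vector $a\in\mathbb R^{\mathcal D}$ with at most $s$ non-zero entries, summing to one, such that $\mathbb E\sum_da_d\xi(d)=\bar\xi$ for all 1-Lipschitz $\xi$. Its *variance* is the supremum of $\mathbb E\|\sum_da_d\xi(d)-\bar\xi\|^2$ over these maps. The infimum of this variance over all $s$-point rules is $V(\mathcal D,s)$.

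Thus $V(\mathcal D,s)$ is non-increasing in $s$ and depends only on the distances within $\mathcal D$.

### C. Model Training Iterations

Fix a window length $m\in\{1,\dots,K\}$. The server draws $t_0$ uniformly from $\{0,\dots,m-1\}$, and window $j$ starts at round $t_j=t_0+jm$. The global model equals $\mathbf x_j$ throughout window $j$, and equals $\mathbf x_0=\mathbf w^{(0)}$ before round $t_0$.

At round $t_j$, each device independently draws weights $a_n$ from an $mb_n$-point rule on $\mathcal D_n^{(t_j)}$. It buffers the selected points, processes $b_n$ of them per round, and uploads one vector at the end of the window. The server sets
$$\mathbf x_{j+1}=\mathbf x_j-\frac{\widehat{\mathbf g}_j}{6\beta},\qquad \widehat{\mathbf g}_j=\sum_np_n^{(t_j)}\sum_da_{n,d}\nabla f(\mathbf x_j,d),\tag{1}$$
where $\beta$ is the smoothness constant below.

**Remark 1.** A device keeps at most $mb_n$ selected points until the window ends, even if they leave its dataset. For static data, this buffer is just a list of indices and weights. We count gradient evaluations, not the distance computations used to draw a sample.

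## III. Convergence Analysis of W-PSL

The following conditions are implied by those of [1].

**Assumption 1** (Smoothness of the Global Loss). Each $F^{(k)}$ is bounded below and has a $\beta$-Lipschitz gradient.

**Definition 2** (Local Data Variability). The constants $\Theta_n$ satisfy $\|\nabla f(\mathbf w,d)-\nabla f(\mathbf w,d')\|\le\Theta_n\|d-d'\|$ for all $\mathbf w$, $k$ and $d,d'\in\mathcal D_n^{(k)}$. Let $\Theta=\max_n\Theta_n$.

**Definition 3** (Model/Concept Drift). The numbers $\delta^{(k)}\in\mathbb R$ satisfy $F^{(k)}(\mathbf w)-F^{(k-1)}(\mathbf w)\le\delta^{(k)}$ for all $\mathbf w$. The *loss budget* is
$$G=F^{(0)}(\mathbf w^{(0)})-\inf F^{(K-1)}+\sum_{k=1}^{K-1}\delta^{(k)}.$$

In [1], $\delta^{(k)}$ is the idle time $\Omega$ multiplied by the drift rate $\Delta$. We always have $G\ge0$, and we exclude the trivial case $G=0$.

**Theorem 1** (General Convergence Behavior of W-PSL). Let $v_n^{(k)}$ be the variance of the rule that device $n$ uses if a window starts at round $k$. Then
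$$\mathcal E\le\underbrace{\frac{26\,\beta Gm}{K}}_{(a)}+\underbrace{\frac4K\sum_{k=0}^{K-m-1}\sum_n\big(p_n^{(k)}\Theta_n\big)^2v_n^{(k)}}_{(b)}.\tag{2}$$

*Proof.* See Appendix A.

**Main Takeaways.** Term $(a)$ covers the initial error, the drift and the staleness of the buffer. Term $(b)$ is the sampling error of an entire window, and $v_n^{(k)}$ can be made arbitrarily close to $V(\mathcal D_n^{(k)},mb_n)$. No dissimilarity constant appears. Definition 2 never compares points of different rounds, so the datasets may be completely replaced in every round.

We first compare (2) with [1]. Let stratum $i$ of $\mathcal D_n^{(k)}$ have size $S_i$, sample variance $\widetilde\sigma_i^2$ and batch size $B_{n,i}$, and put
$$\sigma_{n,k}^2=\sum_i\Big(1-\frac{B_{n,i}}{S_i}\Big)\frac{S_i(S_i-1)\widetilde\sigma_i^2}{|\mathcal D_n^{(k)}|^2B_{n,i}},\qquad \bar\sigma^2=\frac1K\sum_{k,n}\frac{(p_n^{(k)})^2\sigma_{n,k}^2}{e_n}.$$
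The step size condition of [1] forces its effective step $\Gamma=\frac\eta2\sum_np_ne_n$ to be at most $1/(4\beta)$. For constant $\Gamma$, telescoping its Theorem 1 gives
$$\frac G{\Gamma K}+8\beta\Theta^2\Gamma\bar\sigma^2+\text{two non-negative local-update terms},$$
up to a factor greater than one.

**Corollary 1** (Recovery of the PSL Bound). Let $0<\Gamma\le1/(4\beta)$ and $m=\min\{K,\lceil1/(\beta\Gamma)\rceil\}$. If device $n$ averages $me_n$ independent stratified mini-batches, then
$$\mathcal E\le\frac{33G}{\Gamma K}+8\beta\Theta^2\Gamma\bar\sigma^2.$$

A rule designed for the whole window improves the exponent.

**Corollary 2** (Convergence for Data of Dimension $q$). Suppose that each $\mathcal D_n^{(k)}$ lies in some ball of radius $R$ in $\mathbb R^q$, and let
$$A=\frac{R^2}K\sum_{k,n}\big(p_n^{(k)}\Theta_n\big)^2b_n^{-1-2/q}.$$
For an explicit rule and window length, and an absolute constant $C$,
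$$\mathcal E\le C\left[\frac{\beta G}K+\Big(\frac{\beta G}K\Big)^{\frac{q+2}{2q+2}}A^{\frac q{2q+2}}\right].\tag{3}$$

*Proof of Corollaries 1 and 2.* See Appendix B.

The bound (3) is uniform in the dataset sizes and the model dimension. It gives $K^{-3/4}$ for $q=1$ and $K^{-2/3}$ for $q=2$, and the gain over $K^{-1/2}$ shrinks as $q$ grows. The proof uses only covering radii, so $q$ may be an intrinsic dimension. Under a small persistent drift $\delta$ per round, the error floor falls from order $\delta^{1/2}$ to $\delta^{\frac12+\frac1{2q+2}}$, which permits longer idle times.

## IV. Fundamental Limits of Distributed Model Training

We now consider all randomized algorithms that know the datasets and constants and start at $\mathbf w^{(0)}=0$. In each round, device $n$ obtains $f(\mathbf w,d)$ and $\nabla f(\mathbf w,d)$ for at most $b_n$ pairs, with $\mathbf w$ arbitrary and $d$ in its dataset. Queries may be fully adaptive, and communication is free. The model $\mathbf w^{(k)}$ must be chosen before round $k$. For a given outcome of data dispersion, this class contains PSL, as well as methods with momentum or control variates.

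Fix disjoint static datasets $\mathcal D_1,\dots,\mathcal D_N$ without repeated points, and define
$$\mathcal V(m)=\sum_np_n^2\Theta_n^2V(\mathcal D_n,mb_n),\qquad \mathcal R=\min\Big\{\beta G,\ \min_{m\in\mathbb N}\Big[\frac{\beta Gm}K+\mathcal V(m)\Big]\Big\}.$$
A loss is *admissible* if it satisfies Assumption 1 and Definition 2 and has loss budget at most $G$. Let
$$\mathcal E^\star=\sup_M\ \inf_{\text{algorithms}}\ \sup_{\text{admissible }f}\ \mathcal E .$$
The network is *balanced* if, for each $m$, the number $p_n\Theta_n^2V(\mathcal D_n,mb_n)$ does not depend on $n$. Below, $c>0$ denotes absolute constants.

**Theorem 2** (Optimal Error for Every Dataset). For all datasets and all $N,K,\beta,G,\Theta_n,b_n$,
$$c\,\mathcal R\le\mathcal E^\star\le26\,\mathcal R .$$
In a balanced network, the lower bound holds even if all local losses are required to be equal.

*Proof.* See Appendix E.

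**Main Takeaways.** Up to a constant, adaptive training over $K$ rounds is no more powerful than repeating one non-adaptive linear sampling rule. Equal local losses satisfy every assumption of [1], with dissimilarity constants $\zeta_1=1$ and $\zeta_2=0$. For unbalanced networks, we claim optimality only under our weaker assumptions. As in [5], the hard losses have large model dimension.

The proof rests on two lemmas. The first finds a single map that is hard for all small samples at once.

**Lemma 1** (Dual Certificate of a Dataset). For every $\mathcal D$ and $s\ge1$, there is a 1-Lipschitz $\xi$ with $\bar\xi=0$ such that every $a\in\mathbb R^{\mathcal D}$ with at most $s$ non-zero entries satisfies
$$\Big\|\sum_da_d\xi(d)\Big\|^2\ge\frac{V(\mathcal D,s+2)}2\Big(\sum_da_d\Big)^2 .$$

*Proof.* See Appendix C.

The second turns such maps into a loss.

**Lemma 2** (From Sampling to Training). Let $1\le m\le K$, let $S>0$, and let $\mathbf e\in\mathbb R^\ell$ be a unit vector. Suppose that a map $z$ from the data points to $\mathbb R^\ell$ has the following properties:

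- (Z1) Its average over all the data of any round is $\mathbf e$.
- (Z2) It is $16\Theta_nS^{-1/2}$-Lipschitz on each $\mathcal D_n^{(k)}$.
- (Z3) For any set of points that can be queried in $m$ consecutive rounds, the projection of $\mathbf e$ on the span of their images has norm at most $1/16$.

Then, in a sufficiently large model dimension, for every algorithm there is an admissible loss with $F^{(k)}=F$ for all $k$ and
$$\mathbb E\min_{k<K}\|\nabla F(\mathbf w^{(k)})\|^2\ge c\min\{\beta Gm/K,\ S\}.\tag{4}$$
If $z$ averages to $\mathbf e$ on each local dataset, then all local losses equal $F$. If $\|z(d)-\mathbf e\|\le L$ for all $d$, with $L\ge1$, then every $f(\cdot,d)$ can be made $\beta$-smooth, with $\beta G/L$ replacing $\beta G$ in (4).

*Proof.* See Appendix D.

A network is *symmetric* if $p_n=1/N$, $\Theta_n=\Theta>0$ and $b_n=b$ for all $n$.

**Proposition 1** (Sharpness of the Exponent and Need for the Buffer).

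(i) In a symmetric network, for all sufficiently large $K$, there are static datasets as in Corollary 2 on which the worst-case error of every algorithm is at least $c$ times the bracket in (3). This holds even with equal local losses.

(ii) Let each round use fresh, disjoint, isometric copies of $\mathcal D_1,\dots,\mathcal D_N$, and suppose $\beta G/K\le\mathcal V(3)\le\beta GK$. Every algorithm that queries only current points has $\mathcal E\ge c\sqrt{\beta G\,\mathcal V(3)/K}$ for some admissible loss with zero drift. In a balanced network, the local losses can be taken equal.

*Proof.* See Appendix E.

Part (ii) applies to PSL with any strata and step sizes, whereas W-PSL satisfies (3) on the same data. A sharper analysis of the original algorithm therefore could not give (3).

Finally, data geometry also improves the rate $K^{-2/3}$ in the setting of variance reduction.

**Proposition 2** (Smooth Sample Losses). Consider a symmetric network with static datasets as in Corollary 2, and let every $f(\cdot,d)$ be $\beta$-smooth. Let $\widehat{\mathbf w}$ be a model returned after $K$ rounds. For all sufficiently large $K$, the minimax value of $\mathbb E\|\nabla F(\widehat{\mathbf w})\|^2$ over such datasets and admissible losses is, up to absolute constants,
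$$\Big(\frac{\beta G}{K\sqrt{Nb}}\Big)^{\frac{2q+4}{3q+4}}A^{\frac q{3q+4}}.\tag{5}$$

*Proof.* See Appendix F.

## V. Conclusion

The data variability condition of PSL improves the exponent of convergence once sampling is coordinated across rounds, and the gain survives one-sided drift. For static data, the resulting bound is optimal dataset by dataset. Two questions remain open here: how to compute a near-optimal rule efficiently for an arbitrary dataset, and what the exact rate is for unbalanced networks with smooth, similar local losses.

## Appendix A: Proof of Theorem 1

A non-negative $L$-smooth function $h$ satisfies
$$\|\nabla h(\mathbf w)\|^2\le2Lh(\mathbf w),\tag{6}$$
as is seen by evaluating $h$ at $\mathbf w-\nabla h(\mathbf w)/L$.

Put $H^{(k)}=F^{(k)}-\sum_{i=1}^k\delta^{(i)}$ and $H_\star=\inf H^{(K-1)}$. By Definition 3,
$$H^{(0)}\ge H^{(1)}\ge\dots\ge H^{(K-1)}\ge H_\star,\qquad G=H^{(0)}(\mathbf w^{(0)})-H_\star .$$
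Let $J$ be the last index with $t_J\le K-1$, and let $P_j=H^{(t_j)}(\mathbf x_j)$. For $j<J$, define
$$h_j=P_j-H^{(t_{j+1})}(\mathbf x_j),\qquad \mathbf g_j=\nabla F^{(t_{j+1})}(\mathbf x_j),\qquad \boldsymbol\epsilon_j=\widehat{\mathbf g}_j-\nabla F^{(t_j)}(\mathbf x_j).$$

**Bounding the gradient drift.** For $t_j\le k\le t_{j+1}$, the function $H^{(k)}-H^{(t_{j+1})}$ is non-negative and $2\beta$-smooth, and its value at $\mathbf x_j$ is at most $h_j$. By (6),
$$\|\nabla F^{(k)}(\mathbf x_j)-\mathbf g_j\|^2\le4\beta h_j.\tag{7}$$
In particular, $\|\widehat{\mathbf g}_j-\mathbf g_j\|^2\le8\beta h_j+2\|\boldsymbol\epsilon_j\|^2$.

**Descent over a window.** Apply the smoothness of $H^{(t_{j+1})}$ to the step (1), and use $2\langle\mathbf g,\widehat{\mathbf g}\rangle=\|\mathbf g\|^2+\|\widehat{\mathbf g}\|^2-\|\widehat{\mathbf g}-\mathbf g\|^2$. The coefficient of $\|\widehat{\mathbf g}_j\|^2$ is negative, so
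$$P_{j+1}\le P_j-h_j-\frac{\|\mathbf g_j\|^2}{12\beta}+\frac{\|\widehat{\mathbf g}_j-\mathbf g_j\|^2}{12\beta}\le P_j-\frac{h_j}3-\frac{\|\mathbf g_j\|^2}{12\beta}+\frac{\|\boldsymbol\epsilon_j\|^2}{6\beta}.$$
Combining this with (7), every round $k$ of window $j<J$ satisfies
$$\|\nabla F^{(k)}(\mathbf x_j)\|^2\le2\|\mathbf g_j\|^2+8\beta h_j\le24\beta(P_j-P_{j+1})+4\|\boldsymbol\epsilon_j\|^2 .$$

**Summation.** Apply (6) to $H^{(k)}-H_\star$. Each round before $t_0$ contributes at most $2\beta G$, and each round from $t_J$ on contributes at most $2\beta(P_J-H_\star)$. Both groups have at most $m$ rounds. Since $P_0-H_\star\le G$,
$$\sum_{k<K}\|\nabla F^{(k)}(\mathbf w^{(k)})\|^2\le26\beta Gm+4m\sum_{j<J}\|\boldsymbol\epsilon_j\|^2 .$$
Given $t_0$ and $\mathbf x_j$, the errors of the devices are independent and have mean zero. Definitions 1 and 2 give
$$\mathbb E\big[\|\boldsymbol\epsilon_j\|^2\mid t_0\big]\le\sum_n\big(p_n^{(t_j)}\Theta_n\big)^2v_n^{(t_j)}.$$
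The set $\{t_j:j<J\}$ lies in $\{0,\dots,K-m-1\}$ and contains each of these rounds with probability $1/m$. Taking expectations proves (2). ∎

## Appendix B: Proofs of Corollaries 1 and 2

**Corollary 1.** For a 1-Lipschitz $\xi$, the sample variance in stratum $i$ is
$$\frac1{2S_i(S_i-1)}\sum_{d,d'}\|\xi(d)-\xi(d')\|^2\le\widetilde\sigma_i^2 .$$
Singleton strata contribute no error, and all others satisfy $S_i^2\le2S_i(S_i-1)$. The variance formula for sampling without replacement therefore bounds the variance of one mini-batch by $2\sigma_{n,k}^2$. Hence $v_n^{(k)}\le2\sigma_{n,k}^2/(me_n)$.

If $m=K$, term $(b)$ of (2) is empty. Otherwise it is at most $8\Theta^2\bar\sigma^2/m\le8\beta\Theta^2\Gamma\bar\sigma^2$. Since $m\le5/(4\beta\Gamma)$, term $(a)$ is at most $33G/(\Gamma K)$. ∎

**Corollary 2.** We construct an $s$-point rule with variance
$$v\le192R^2s^{-1-2/q}.\tag{8}$$
For $s=1$, use a uniformly random point. For $s\ge|\mathcal D|$, use the whole dataset.

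Otherwise, choose $s_1=\lceil s/2\rceil$ centers in $\mathcal D$, each as far as possible from the previous ones. If their covering radius is $r$, then the centers and a farthest point are pairwise at least $r$ apart. Comparing volumes gives $s_1(r/2)^q\le(2R)^q$, so $r\le8Rs^{-1/q}$.

Let $\kappa(d)$ be the center nearest to $d$, and let $Q\le r$ be the average of $\|d-\kappa(d)\|$. Draw $s_2=\lfloor s/2\rfloor\ge s/3$ independent points $d_i$ with probabilities proportional to $\|d-\kappa(d)\|$. Estimate $\bar\xi$ by
$$\frac1{|\mathcal D|}\sum_d\xi(\kappa(d))+\frac Q{s_2}\sum_{i=1}^{s_2}\frac{\xi(d_i)-\xi(\kappa(d_i))}{\|d_i-\kappa(d_i)\|},$$
omitting the second sum if $Q=0$. This estimate is unbiased and uses at most $s$ points. Each quotient has norm at most one, so the variance is at most $Q^2/s_2$. This proves (8).

By Theorem 1, $\mathcal E\le26\beta Gm/K+768Am^{-1-2/q}$, and the second term is absent if $m=K$. Let
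$$m_\star=\big(AK/(\beta G)\big)^{q/(2q+2)}.$$
Taking $m=\min\{K,\max\{1,\lceil m_\star\rceil\}\}$ gives (3). ∎

## Appendix C: Proof of Lemma 1

Let $\mu$ be the uniform probability vector on $\mathcal D$. The Gram matrices of 1-Lipschitz maps with $\bar\xi=0$ form the set
$$\mathcal Y=\{Y\succeq0:\ Y\mu=0,\ \ Y_{dd}+Y_{d'd'}-2Y_{dd'}\le\|d-d'\|^2\ \ \forall d,d'\}.$$
This set is convex and closed. It is bounded because $\|\xi(d)\|$ is at most the diameter of $\mathcal D$.

Let $\mathcal A$ be the set of vectors with at most $s$ non-zero entries and sum one, and put
$$E=\max_{Y\in\mathcal Y}\ \inf_{a\in\mathcal A}a^\top Ya .$$
The maximum exists by upper semicontinuity. By homogeneity, a maximizing map satisfies $\|\sum_da_d\xi(d)\|^2\ge E(\sum_da_d)^2$ for all $a$ with at most $s$ non-zero entries. It remains to prove $V(\mathcal D,s+2)\le2E$.

**A biased rule.** Fix $\lambda>E$. The open sets $\{Y:a^\top Ya<\lambda\}$, $a\in\mathcal A$, cover $\mathcal Y$. Take a finite subcover, indexed by $\mathcal A_0$. The minimax theorem for bilinear functions on compact convex sets gives a random $a\in\mathcal A_0$ with $\mathbb E\,a^\top Ya\le\lambda$ for all $Y\in\mathcal Y$. Since the weights sum to one,
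$$\mathbb E\Big\|\sum_da_d\xi(d)-\bar\xi\Big\|^2\le\lambda\quad\text{for every 1-Lipschitz }\xi.$$

**Removing the bias.** The vector $\mu-\mathbb Ea$ sums to zero. By Jensen's inequality, its inner product with any real 1-Lipschitz function is at most $\sqrt\lambda$. Kantorovich–Rubinstein duality on a finite metric space thus gives $\pi\ge0$ with
$$\mu-\mathbb Ea=\sum_{d\ne d'}\pi_{dd'}(\mathbf 1_d-\mathbf 1_{d'}),\qquad W:=\sum_{d\ne d'}\pi_{dd'}\|d-d'\|\le\sqrt\lambda ,$$
where $\mathbf 1_d$ is the coordinate vector of $d$. If $W>0$, independently draw $(d,d')$ with probability $\pi_{dd'}\|d-d'\|/W$, and add $W(\mathbf 1_d-\mathbf 1_{d'})/\|d-d'\|$ to $a$.

The resulting vector has mean $\mu$ and is an $(s+2)$-point rule. On any 1-Lipschitz map, the correction has norm at most $W$. By independence, the variance is at most $\lambda+W^2\le2\lambda$. Let $\lambda\downarrow E$. ∎

## Appendix D: Proof of Lemma 2

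**Construction.** Let $T=\lceil K/m\rceil\le2K/m$. Let $U_1,\dots,U_T:\mathbb R^\ell\to\mathbb R^{M'}$ be independent, uniformly random linear isometries, and put $\theta_i=U_i\mathbf e$. For $x=(x_1,\dots,x_T)\in\mathbb R^{TM'}$, define
$$\tau_i=\sqrt{1+\|x_i\|^2},\qquad y_i=x_i/\tau_i,\qquad u_i=\langle\theta_i,y_i\rangle\in(-1,1),\qquad u_0=1 .$$
Fix a smooth non-decreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Set
$$r_i=\Big(\sum_{j\ge i}(u_j-\tfrac18)_+^2\Big)^{1/2},\qquad \chi_i(x)=\Psi(u_{i-1})\big(1-\Psi(4r_i)\big),$$
$$\Phi(x)=\frac{\|x\|^2}8-\sum_{i=1}^T\Psi(u_{i-1})(1+u_i),$$
$$\varphi(x,d)=\Phi(x)-\sum_{i=1}^T\chi_i(x)\big\langle U_i(z(d)-\mathbf e),y_i\big\rangle .$$
Over any dataset on which $z$ averages to $\mathbf e$, the function $\varphi$ averages to $\Phi$. By (Z1), this applies to the global dataset of every round.

**Regularity.** The first two derivatives of $x_i\mapsto y_i$ are bounded by absolute constants. The Hessian of $\Phi$ is therefore block tridiagonal with bounded blocks, and $\Phi$ is $C_1$-smooth for an absolute $C_1$. Also, $\Phi(0)-\inf\Phi\le2T$.

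The function $\omega\mapsto\Psi(4\|\omega\|)$ has a bounded and Lipschitz gradient, with constants independent of the dimension. Evaluated at $\omega=((u_j-\frac18)_+)_{j\ge i}$, this gradient equals the gradient of $\Psi(4r_i)$ in $(u_j)_{j\ge i}$. The Jacobian of $x\mapsto u$ is block diagonal, bounded and Lipschitz. Hence each $\chi_i$ has a bounded and Lipschitz gradient, with absolute constants.

At any $x$, at most one $\chi_i$ is non-zero. Indeed, if $\chi_l\ne0$ and $l>i$, then $u_{l-1}>\frac14$, so $r_i>\frac18$ and $\chi_i=0$. Since $\chi_i\ge0$, its gradient vanishes wherever it does. Thus at most one term of the sum in $\varphi$ has a non-zero gradient at any point, and at most two terms matter when two points are compared. For absolute constants $C_2,C_3$, it follows that
$$\|\nabla\varphi(x,d)-\nabla\varphi(x,d')\|\le C_2\|z(d)-z(d')\|,\tag{9}$$
and that $\varphi(\cdot,d)$ is $C_3L$-smooth if $\|z(d)-\mathbf e\|\le L$ and $L\ge1$.

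**The gradient is large if $u_T\le\frac12$.** Let $i\ge1$ be the first index with $u_i\le\frac12$, and drop the subscript $i$ from $u,y,\tau,\theta$. Then
$$-\nabla_{x_i}\Phi=\frac\alpha\tau(\theta-uy)-\frac\tau4y,\qquad \alpha=1+\Psi'(u)(1+u_{i+1})\ge1,$$
with $\alpha=1$ if $i=T$. Using $\|y\|^2=1-\tau^{-2}$,
$$\langle-\nabla_{x_i}\Phi,\theta-y\rangle=\frac\alpha\tau\Big(1-u^2-\frac u{\tau^2}\Big)+\frac{\tau(1-u)}4-\frac1{4\tau}.$$
If $|u|\le\frac12$, the bracket is at least $\frac14$, so the right side is at least $\tau(1-u)/4\ge\frac18$. If $u<-\frac12$, the bracket is non-negative, and the other two terms sum to at least $\frac18$. Since $\|\theta-y\|\le2$,
$$u_T\le\tfrac12\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\tfrac1{16}.\tag{10}$$

**Each link takes $m$ rounds.** Consider the open set $O_i=\{x:u_j<\frac18\text{ for all }j\ge i\}$. On $O_i$:

- All terms of index greater than $i$ vanish in both sums.
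- The gates of index less than $i$ do not involve $u_j$ for $j\ge i$.
- We have $\chi_i=\Psi(u_{i-1})$, so the two terms of index $i$ combine to $-\Psi(u_{i-1})\big(1+\langle U_iz(d),y_i\rangle\big)$.

Let $\varphi_i(x,d)$ be the resulting formula, defined for all $x$. It agrees with $\varphi$ on $O_i$, and depends on the isometries only through $U_1,\dots,U_{i-1}$ and $U_iz(d)$.

Fix the random seed of the algorithm, and call rounds $(i-1)m,\dots,im-1$ *stage $i$*. Consider an auxiliary run in which the queries of stage $i$ are answered using $\varphi_i$. Let $x$ be a query point or a global model of that stage. It is determined by $U_1,\dots,U_{i-1}$ and the vectors $U_iz(d)$ for the points $d$ queried earlier in the stage.

Condition on this information, and let $Z$ be the span of those $z(d)$. The isometries $U_j$ with $j>i$ remain uniform. Each query depends only on earlier answers, so by induction over the queries, $U_i$ is uniform among the isometries with the observed restriction to $Z$. With $\Pi_Z$ the orthogonal projection, write
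$$\theta_i=U_i\Pi_Z\mathbf e+U_i(\mathbf e-\Pi_Z\mathbf e).$$
The first vector has norm at most $\frac1{16}$ by (Z3). The second has norm at most one and a uniform direction in $(U_iZ)^\perp$, whose dimension is at least $M'-\ell$. Its inner product with $y_i$ thus has second moment at most $1/(M'-\ell)$. Chebyshev's inequality gives
$$\mathbb P\big(u_i\ge\tfrac18\big)\le\frac{256}{M'-\ell}.$$
The same bound holds for each $u_j$ with $j>i$.

There are at most $K(1+\sum_nb_n)$ query points and global models. Take $M'\ge\ell+512TK(1+\sum_nb_n)$. With probability at least $\frac12$, every point of every stage $i$ then lies in $O_i$. On this event, induction shows that the true run coincides with the auxiliary run. By (10), every global model then has $\|\nabla\Phi\|\ge\frac1{16}$. Averaging over the seed, some fixed choice of the isometries has this property with probability at least $\frac12$.

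**Scaling.** Define
$$f(\mathbf w,d)=\frac{C_1\varepsilon^2}\beta\,\varphi\Big(\frac{\beta\mathbf w}{C_1\varepsilon},d\Big),\qquad \varepsilon^2=\min\Big\{\frac{\beta Gm}{4C_1K},\ \frac S{(16C_2)^2}\Big\}.$$
Then $\nabla f=\varepsilon\nabla\varphi$ at the rescaled point. The global loss is $\beta$-smooth, and its initial gap is at most $2TC_1\varepsilon^2/\beta\le G$. Definition 2 follows from (9) and (Z2). An algorithm for $f$ is an algorithm for $\varphi$ after rescaling, so the left side of (4) is at least $\varepsilon^2/512$. For smooth sample losses, replace $C_1$ by $\max\{C_1,C_3\}L$. ∎

## Appendix E: Proofs of Theorem 2 and Proposition 1

**Combining the devices.** Suppose that 1-Lipschitz maps $\xi_n$ on $\mathcal D_n$, with $\bar\xi_n=0$, satisfy
$$\Theta_n^2\Big\|\sum_da_d\xi_n(d)\Big\|^2\ge\nu_n\Big(\sum_da_d\Big)^2\tag{11}$$
whenever $a$ has at most $mb_n$ non-zero entries. Suppose also that $\nu_n\ge0$ and $S=\sum_np_n^2\nu_n>0$. Place the maps in mutually orthogonal subspaces, all orthogonal to $\mathbf e$, and put
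$$z(d)=\frac{p_n\nu_n}S\,\mathbf e+\frac{16\Theta_n}{\sqrt S}\,\xi_n(d),\qquad d\in\mathcal D_n .\tag{12}$$
Conditions (Z1) and (Z2) are immediate.

For (Z3), let $\omega=\sum_da_dz(d)$ involve at most $mb_n$ points of each device $n$, and put $\rho_n=\sum_{d\in\mathcal D_n}a_d$. By the Cauchy–Schwarz inequality and (11),
$$\langle\omega,\mathbf e\rangle^2=\Big(\sum_n\frac{\rho_np_n\nu_n}S\Big)^2\le\frac1S\sum_n\rho_n^2\nu_n\le\frac{\|\omega\|^2}{256}.\tag{13}$$
Hence (4) holds with this $S$. If $p_n\nu_n$ does not depend on $n$, then $p_n\nu_n/S=1$, and all local losses are equal.

**Theorem 2.** The upper bound follows from Theorem 1 by taking the infimum over rules and over $m$. The choice $m=K$ gives $26\beta G$.

For the lower bound, apply Lemma 1 with $s=mb_n$. Since $s+2\le3s$, condition (11) holds with $\nu_n=\Theta_n^2V(\mathcal D_n,3mb_n)/2$, so $S=\mathcal V(3m)/2$.

Let $m$ be the largest integer in $[1,K]$ with $\mathcal V(3m)\ge\beta Gm/K$, if one exists. Then (4) gives $\mathcal E^\star\ge c\beta Gm/K$. If $m=K$, this suffices because $\mathcal R\le\beta G$. If $m<K$, maximality gives
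$$\mathcal R\le\frac{3(m+1)\beta G}K+\mathcal V(3(m+1))\le\frac{8\beta Gm}K .$$

If no such $m$ exists, then $\mathcal R\le4\beta G/K$. Take $f(\mathbf w,d)=\frac\beta2\|\mathbf w-\mathbf w^\star\|^2$ with initial gap $G$. Round $0$ alone gives $\mathcal E\ge2\beta G/K$.

In a balanced network, both constructions have equal local losses. ∎

**Proposition 1(i).** Let $s=mb$ and $r=R(2s)^{-1/q}$. The balls of radius $r$ around a maximal $r$-separated subset of a ball of radius $R$ cover that ball, so the subset has at least $2s$ points. Give each device a disjoint translate of $2s$ such points, and let
$$\xi_n(d)=\frac r{\sqrt2}(\mathbf 1_d-\mu).$$
This map is 1-Lipschitz and has mean zero. At least $s$ coordinates lie outside the support of $a$, and they give (11) with $\nu_n=\Theta^2r^2/(8s)$. Consequently,
$$S=\frac{\Theta^2r^2}{8sN}\ge\frac{Am^{-1-2/q}}{32},\qquad \|z(d)-\mathbf e\|\le32\sqrt{Nmb}.\tag{14}$$
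For large $K$ we have $1\le m_\star\le K$, and the second term in (3) dominates the first. Apply (4) with $m=\lceil m_\star\rceil$.

**Proposition 1(ii).** Apply Lemma 1 with $s=b_n$, and put $\nu_n=\Theta_n^2V(\mathcal D_n,3b_n)/2$, $S_1=\mathcal V(3)/2$ and $S=S_1/m$. Give the copy of $\xi_n$ in each round its own orthogonal subspace. Define $z$ by (12), but with coefficient $p_n\nu_n/S_1$ on $\mathbf e$. Conditions (Z1) and (Z2) hold as before.

In $m$ rounds, the algorithm queries at most $b_n$ points from each of $m$ copies of $\mathcal D_n$. Let $\rho_{n,k}$ be the sum of the coefficients of $\omega$ on the copy of round $k$. Then (13) becomes
$$\langle\omega,\mathbf e\rangle^2\le\frac m{S_1}\sum_{n,k}\rho_{n,k}^2\nu_n\le\frac{\|\omega\|^2}{256}.$$
Thus (Z3) holds. Apply (4) with $m=\big\lfloor\sqrt{K\mathcal V(3)/(\beta G)}\big\rfloor\in[1,K]$. ∎

## Appendix F: Proof of Proposition 2

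Let
$$m=\Big\lceil\big(AK\sqrt{Nb}/(\beta G)\big)^{2q/(3q+4)}\Big\rceil .$$
For large $K$ we have $Nb\le m\le K/3$, and both
$$\frac{\beta G}K\sqrt{\frac m{Nb}}\qquad\text{and}\qquad Am^{-1-2/q}\tag{15}$$
are within absolute constants of (5).

**Lower bound.** Apply Lemma 2 with $K+1$ rounds and $\mathbf w^{(K)}=\widehat{\mathbf w}$, using the datasets of (14) and $L=32\sqrt{Nmb}$. It gives a constant times the smaller of the two quantities in (15).

**Upper bound.** We use the recursive estimator of [7], [8], initialized by the rule in (8). Let $\gamma=\frac1{2\beta}\sqrt{Nb/m}$. An epoch starts at the last model $\mathbf x_0$ of the previous epoch. It spends $m$ rounds computing an unbiased estimate $\mathbf g_0$ of $\nabla F(\mathbf x_0)$, with mean squared error at most $v=192Am^{-1-2/q}$.

The epoch then takes $m$ steps $\mathbf x_{t+1}=\mathbf x_t-\gamma\mathbf g_t$. For $t\ge1$, the increment $\mathbf g_t-\mathbf g_{t-1}$ is the average of $\nabla f(\mathbf x_t,d)-\nabla f(\mathbf x_{t-1},d)$ over $b$ independent uniform points per device. Each increment costs two rounds, so an epoch costs at most $3m$ rounds.

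The errors $\mathbf g_t-\nabla F(\mathbf x_t)$ form a martingale. Its increments have conditional variance at most $\beta^2\gamma^2\|\mathbf g_{t-1}\|^2/(Nb)=\|\mathbf g_{t-1}\|^2/(4m)$. Hence
$$\sum_{t<m}\mathbb E\|\mathbf g_t-\nabla F(\mathbf x_t)\|^2\le mv+\frac14\sum_{t<m}\mathbb E\|\mathbf g_t\|^2 .$$
Since $\gamma\le1/(2\beta)$, smoothness gives
$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\frac\gamma2\|\nabla F(\mathbf x_t)\|^2-\frac\gamma4\|\mathbf g_t\|^2+\frac\gamma2\|\mathbf g_t-\nabla F(\mathbf x_t)\|^2 .$$
Sum over $\lfloor K/(3m)\rfloor$ epochs, which contain at least $K/6$ steps. The terms in $\mathbb E\|\mathbf g_t\|^2$ have a negative total coefficient. A uniformly chosen iterate $\widehat{\mathbf w}$ therefore satisfies
$$\mathbb E\|\nabla F(\widehat{\mathbf w})\|^2\le\frac{12G}{\gamma K}+v .$$
This is at most a constant times the sum of the two quantities in (15). ∎
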